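# Discounting and the shape of optimal trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which discount functions preserve the monotonicity of optimal trajectories. The problems considered have a one-dimensional state space, bounded speeds and payoffs, and an autonomous, upper semi-continuous Lagrange function that is concave in the velocity. The decision maker commits to a plan and discounts at a continuous positive rate. Only for a constant rate is the number of monotone pieces, or laps, of an optimal trajectory bounded over all problems. If the state is a good, some optimal trajectory has at most one lap more than the discount rate, and this is sharp for every discount function. If instead resting always pays at least as much as moving, every problem has a monotone optimal trajectory if and only if the annuity value of the discount function is decreasing, and an eventually monotone one if and only if the annuity value is bounded.

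---

Under exponential discounting, an autonomous control problem in one dimension has a monotone optimal trajectory. Hartl (1987) obtained this under a uniqueness hypothesis, and Akao et al. (2025) for a growth model with non-concave production. The most general version we know is that of Jaakkola and Wagener (2026), who need little more than concavity in the velocity. Their proof cuts cycles out of a trajectory and pastes them back in. This moves the rest of the trajectory in time, which is harmless because the discount rate is constant.

Many discount functions in use do not have a constant rate, among them the hyperbolic ones (Loewenstein & Prelec, 1992) and averages of exponentials (Weitzman, 2001). The problem remains autonomous in every other respect, so it is natural to ask how much monotonicity survives. We study this for plans that are optimal at time zero, that is, under commitment in the sense of Strotz (1955).

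Our first theorem shows that without further structure nothing survives: every non-constant rate allows arbitrarily many reversals. The other three treat two standard classes of problems. In the first class the state is a good, as capital is in a growth model. There the number of reversals is controlled by the number of monotone pieces of the discount rate, and a declining rate gives a U-shaped optimal path, without concavity or differentiability in the state. In the second class, movement is costly in both directions. There the deciding quantity is the value of an annuity, and monotonicity may hold even if the discount rate oscillates forever. Hyperbolic discounting separates the classes sharply: one reversal always suffices in the first, while infinitely many can be necessary in the second.

Growth with variable discount rates was studied by Mitra (1979), with a view to existence and stability. For concave discrete time models with heterogeneous discounting, Le Van and Vailakis (2003) and Becker (2012) found that capital may converge non-monotonically. Dekel et al. (2024) obtain monotone adjustment paths in discrete time from complementarity assumptions. Closest in method are Quah and Strulovici (2009, 2013), who show that a more patient agent keeps a higher state if payoffs increase with the state; Lemma 3 below is a local version of their comparison. We apply it to a maximiser and its own translate, a familiar device in the calculus of variations (see, for instance, Savin & Valdinoci, 2013). To our knowledge, the bound on the number of reversals and the two annuity criteria are new.

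## 1 Context

Let $X\subset\mathbb R$ be a closed interval, possibly unbounded, and let $L:X\times\mathbb R\to\mathbb R\cup\{-\infty\}$. A *trajectory* is a locally absolutely continuous function $x:[0,\infty)\to X$ whose *payoff stream*
$$\ell_x(t)=L(x(t),\dot x(t))$$
is finite almost everywhere. A *maximiser* is a trajectory that maximises
$$J(x)=\int_0^\infty \ell_x(t)D(t)\,\mathrm dt \tag{1}$$
among the trajectories starting at a given state $x_0$. The words increasing and decreasing are meant in the weak sense. The following assumption is in force throughout.

**Assumption 1.** *The discount function $D$ and the problem $(X,L,x_0)$ have these properties.*

*(i) The function $D$ is integrable, and $D(t)=\exp(-\int_0^t r(s)\,\mathrm ds)$ for a continuous discount rate $r>0$.*

*(ii) The function $L(\xi,v)$ is jointly upper semi-continuous, and concave in $v$.*

*(iii) There is $C>0$ such that $|v|\le C$ and $|L(\xi,v)|\le C$ whenever $L(\xi,v)$ is finite.*

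*(iv) Some trajectory starts at $x_0$.*

When we specify $L$ for a range of velocities, it is understood to be $-\infty$ outside that range.

For a continuous function $z$ on $[0,\infty)$, the *lap number* $N(z)$ is the supremum of all $n$ for which there are $t_0<\dots<t_n$ such that the increments $z(t_{j+1})-z(t_j)$ are non-zero and alternate in sign (cf. Matano, 1982). Thus $N(z)=0$ means that $z$ is constant, and $N(z)\le1$ that it is monotone. If $1\le N(z)<\infty$, taking successive maximal intervals of monotonicity divides $[0,\infty)$ into $N(z)$ *laps*, on which $z$ alternately increases and decreases. We call $z$ *U-shaped* if it is quasi-convex and *hump-shaped* if it is quasi-concave. Monotone functions are both.

Jaakkola and Wagener (2026, Theorem 1) prove the following for constant $r$ and for $L$ as in (ii). If the trajectories are equi-Lipschitz, have integrable discounted payoffs, and form a set closed under locally uniform limits and under adding or removing cycles, then the existence of a maximiser implies that of a monotone maximiser. By Assumption 1 and Lemma 1 below, their theorem applies here whenever $r$ is constant. Our first result is a strong converse.

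**Theorem 1.** *Let $r$ be non-constant. For every $n$ there is a problem all of whose maximisers satisfy $N(x)\ge n$. Its Lagrange function can be taken to be a polynomial on a compact rectangle, strictly concave in $v$.*

Positive results therefore need more structure. The first possibility is that the state is a good.

**Assumption 2.** *For every trajectory $x$, from any initial state, and every $\eta\in X$ with $\eta>x(0)$, there is a trajectory $y$ with $y(0)=\eta$ and $\ell_y\ge\ell_x$ almost everywhere.*

The assumption holds *strictly* if $y$ can always be chosen such that in addition $\ell_y>\ell_x$ on a set of positive measure.

An example is capital accumulation with payoff $u(c)$ and
$$\dot x=f(x)-c-\delta x,\qquad 0\le c\le f(x).$$
Here $u$ is continuous, increasing and concave on $[0,\infty)$, the function $f\ge0$ is continuous, increasing and bounded, $\delta>0$, and $X=[0,\bar x]$ with $\delta\bar x\ge\sup f$. An agent who starts with more capital can consume all output until her stock meets $x$, and follow $x$ afterwards. Hence Assumption 2 holds, and it holds strictly if $u$ and $f$ are strictly increasing. As $f$ need not be concave, there may be several maximisers. Problems in which the state is a bad, like a pollution stock, are covered by changing the sign of the state.

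**Theorem 2.** *(i) If Assumption 2 holds, there is a maximiser $x$ with*
$$N(x)\le N(r)+1.$$
*It can be taken U-shaped if $r$ is decreasing, and hump-shaped if $r$ is increasing.*

*(ii) If Assumption 2 holds strictly and $r$ is not constant on any interval, all maximisers have these properties.*

*(iii) For every discount function and every integer $0\le n\le N(r)$, there is a problem satisfying Assumption 2 strictly, all of whose maximisers have $N(x)\ge n+1$.*

So a planner with a declining discount rate may run capital down and rebuild it later, but never needs to do the opposite.

The second possibility is that adjustment is costly in both directions.

**Assumption 3.** *The resting payoff $\pi(\xi)=L(\xi,0)$ is finite, and $L(\xi,v)\le\pi(\xi)$, for all $\xi\in X$ and all $v$.*

This assumption holds *strictly* if $L(\xi,v)<\pi(\xi)$ for $v\ne0$. The standard example is $L=\pi(\xi)-\varepsilon v^2$ with a speed limit. Introduce
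$$E(t)=\int_t^\infty D(s)\,\mathrm ds,\qquad m(t)=\frac{E(t)}{D(t)}.$$
The *annuity value* $m(t)$ is the worth at time $t$ of a perpetual unit payoff. If $D$ is read as a survival function, $m$ is the mean residual life of reliability theory (Bryson & Siddiqui, 1969).

Let $x^-(t)$ and $x^+(t)$ be the minimum and the maximum of $x$ over $[0,t]$. An *excursion* of $x$ is a component $(a,b)$ of the open set $\{t: x^-(t)<x(t)<x^+(t)\}$. We call $x$ *widening* if every excursion is bounded and takes $x$ monotonically from one end of its past range $x([0,a])$ to the other. After a reversal, such a trajectory retraces everything it has visited, like the plans in the linear search problem (Beck, 1964).

**Theorem 3.** *Let Assumption 3 hold. There is a maximiser $x$ such that*

*(i) $x$ is widening;*

*(ii) if $m$ is decreasing, then $x$ is monotone;*

*(iii) if $m$ is bounded, then $x$ is monotone on $[T,\infty)$ for some $T$.*

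*If Assumption 3 holds strictly, all maximisers have these properties.*

Neither condition on $m$ can be weakened, even for quadratic costs.

**Theorem 4.** *Consider problems with $L(\xi,v)=\pi(\xi)-\varepsilon v^2$ for $|v|\le1$, where $\varepsilon>0$ and $\pi$ is smooth and bounded.*

*(i) If $m$ is not decreasing, there is such a problem, with $X$ compact, that has no monotone maximiser.*

*(ii) If $m$ is unbounded, there is such a problem, with $X=\mathbb R$, all of whose maximisers satisfy*
$$\liminf_{t\to\infty}x(t)=-\infty,\qquad \limsup_{t\to\infty}x(t)=\infty.$$

The hyperbolic discount function $D(t)=(1+t)^{-\gamma}$, with $\gamma>1$, has $r(t)=\gamma/(1+t)$ and $m(t)=(1+t)/(\gamma-1)$. It gives U-shaped maximisers under Assumption 2, but can force perpetual oscillation under Assumption 3. A finite average of two or more different exponentials has $r$ strictly decreasing and $m$ strictly increasing but bounded. Under Assumption 3 it can force reversals, but not perpetual oscillation.

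An increasing rate makes $m$ decreasing, but is far from necessary for this. Take a continuous function $0\le\beta\le3/4$ with integral at most $1$ that attains both bounds at arbitrarily late times. Put $m(t)=2-\int_0^t\beta$ and $r=(1-\beta)/m$. Then $(mD)'=-D$, so $m$ is the annuity value, and it is decreasing. Yet $r\ge1/2$ where $\beta=0$ and $r\le1/4$ where $\beta=3/4$, so that $N(r)=\infty$.

## 2 Compactness and tracking

Convergence of trajectories will mean uniform convergence on compact intervals.

**Lemma 1.** *The trajectories starting at $x_0$ form a compact set, on which $J$ is upper semi-continuous. In particular, the set of maximisers is non-empty and compact. If functionals $J_k$ converge to $J$ uniformly on these trajectories and $x_k$ maximises $J_k$, then a subsequence of $\{x_k\}$ converges to a maximiser of $J$.*

*Proof.* Trajectories are Lipschitz with constant $C$. Any sequence starting at $x_0$ therefore has a subsequence $x_k$ converging to a Lipschitz function $x$, with $\dot x_k\to\dot x$ weakly in $L^1(0,T)$ for each $T$.

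We use the classical semi-continuity theorem (Ioffe, 1977): if $F(t,\xi,v)$ takes values in $[0,\infty]$, is lower semi-continuous, and is convex in $v$, then $\int_0^TF(t,x,\dot x)\,\mathrm dt$ is lower semi-continuous along such sequences. Taking $F=D(C-L)$ and letting $T\to\infty$ gives
$$J(x)\ge\limsup J(x_k)\ge-CE(0).$$
Hence $x$ is a trajectory and $J$ is upper semi-continuous. For the last statement, uniform convergence gives $J(x_k)\to\max J$. □

The property $N(x)\le n$ is preserved under limits, and so are being U-shaped and being hump-shaped.

The next lemma says that if movement is fast and nearly frictionless, maximisers track the solution of a static problem that depends on the current discount rate.

**Lemma 2** (Tracking lemma)**.** *Let $X$ be compact, let $U$ and $G$ be smooth on $X$, fix $x_0$, and set*
$$L_k(\xi,v)=U(\xi)-G'(\xi)v-v^2/k^2,\qquad |v|\le k. \tag{2}$$
*Suppose that $s>0$ and that $U-r(s)G$ is maximal only at $\xi^*$. Then for every $\varepsilon>0$ and all sufficiently large $k$, every maximiser $x$ for $L_k$ satisfies $|x(t)-\xi^*|<\varepsilon$ at some time $t$ with $|t-s|<\varepsilon$.*

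*Proof.* Introduce the continuous non-negative function
$$R(t,\xi)=\max_X\,(U-r(t)G)-U(\xi)+r(t)G(\xi).$$
It is bounded by a multiple of $1+r(t)$, and $(1+r)D$ is integrable. Integrating the term $G'(x)\dot xD$ by parts shows that the maximisers for $L_k$ are the minimisers of
$$\int_0^\infty\big(R(t,x(t))+\dot x(t)^2/k^2\big)D(t)\,\mathrm dt. \tag{3}$$

There are Lipschitz functions $z:[0,\infty)\to X$ with $z(0)=x_0$ for which $\int R(t,z)D\,\mathrm dt$ is arbitrarily small. Indeed, by continuity of $r$, on a long interval $[0,T]$ there is a step function along which $R$ is uniformly small. Continue it by a constant, and replace its jumps, including an initial jump from $x_0$, by short linear pieces.

Each such $z$ is a trajectory for large $k$, and its second term in (3) tends to zero. Consequently $\int R(t,x_k)D\,\mathrm dt\to0$ for any choice of maximisers $x_k$. But $R(t,\xi)$ is bounded below by a positive constant if $|\xi-\xi^*|\ge\varepsilon$ and $t$ is close to $s$. The lemma follows. □

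## 3 Non-exponential discounting allows any number of laps

*Proof of Theorem 1.* As $r$ is continuous and non-constant, there are times $0<s_0<\dots<s_n$ at which it takes pairwise different values. Choose pairwise different points $\xi_0,\dots,\xi_n$ of $X=[0,1]$ whose successive differences alternate in sign. Let $G$ be a polynomial with $G(\xi_j)=-r(s_j)$ for all $j$, and set
$$P(\xi)=\prod_{j=0}^n(\xi-\xi_j)^2,\qquad U=-\tfrac12G^2-P.$$
Then
$$U-r(s_j)G=\tfrac12r(s_j)^2-\tfrac12\big(G+r(s_j)\big)^2-P$$
is maximal only at $\xi_j$. By the tracking lemma, for large $k$ every maximiser for (2) passes close to $\xi_0,\dots,\xi_n$, in this order. Hence it has $N(x)\ge n$. □

## 4 If the state is a good, the discount rate bounds the number of laps

*Proof of Theorem 2.* We begin with (ii). The idea is that a translate of a maximiser is optimal for the translated discount rate, and that it can only overtake the original if it is at some point more patient.

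**Lemma 3.** *Let Assumption 2 hold strictly. Let $x$ and $y$ be maximisers, from their respective initial states, for discount functions $D_1$ and $D_2$ with rates $r_1$ and $r_2$. Suppose that $x(a)=y(a)$, that $y>x$ on $(a,b)$, and that either $b=\infty$ or $x(b)=y(b)$. If $r_2\ge r_1$ on $(a,b)$, then $r_2=r_1$ on $(a,b)$.*

*Proof.* Set
$$A(t)=\int_a^t(\ell_y-\ell_x)D_1\,\mathrm ds.$$
Take $t\in(a,b)$. As $y(t)>x(t)$, there is a continuation from $y(t)$ whose payoff stream dominates that of $x$ after time $t$, strictly on a set of positive measure. Follow $x$ until time $a$, then $y$ until time $t$, and then this continuation. Under $D_1$, the gain over $x$ is strictly larger than $A(t)$. Optimality of $x$ implies
$$A(t)<0\qquad\text{for all }a<t<b. \tag{4}$$
Replacing $y$ by $x$ on $(a,b)$ also gives a trajectory, so optimality of $y$ implies
$$\int_a^b(\ell_y-\ell_x)D_2\,\mathrm dt\ge0. \tag{5}$$

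The ratio $q=D_2/D_1$ satisfies $\dot q=(r_1-r_2)q\le0$ on $(a,b)$. For $a<T<b$, partial integration and (4) give
$$\int_a^T(\ell_y-\ell_x)D_2\,\mathrm dt=q(T)A(T)-\int_a^TA\dot q\,\mathrm dt\le-\int_a^T|A\dot q|\,\mathrm dt.$$
Letting $T\to b$ and using (5), we find that $A\dot q=0$ on $(a,b)$. By (4), $\dot q$ vanishes there. □

There is nothing to prove if $N(r)=\infty$, so let $N(r)=n<\infty$. Under the hypothesis of (ii), we have $n\ge1$, and $r$ is strictly monotone on each lap. Let $s_1<\dots<s_{n-1}$ be the points separating the laps, and let $h>0$ be smaller than the length of every lap. The function
$$\rho(t)=r(t+h)-r(t)$$
can only vanish in the intervals $(s_i-h,s_i)$. On each of these it is strictly monotone, because $r(t+h)$ and $r(t)$ move in opposite directions. Hence $\rho$ has at most $n-1$ zeros.

Let $x$ be a maximiser, and let $t_0<\dots<t_{k+1}$, with $k\ge1$, be times between which its increments are non-zero and alternate in sign. Put $w(t)=x(t+h)-x(t)$. As $h\to0$,
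$$\frac1h\int_{t_j}^{t_{j+1}}w(t)\,\mathrm dt\to x(t_{j+1})-x(t_j).$$
For small $h$ there are therefore points $\tau_j\in(t_j,t_{j+1})$, for $j=0,\dots,k$, such that $w(\tau_j)$ has the sign of $x(t_{j+1})-x(t_j)$.

For $j=1,\dots,k$, let $I_j$ be the component of $\{w\ne0\}$ containing $\tau_j$. Since $w$ changes sign between $\tau_{j-1}$ and $\tau_j$, these intervals are disjoint and ordered, and $w$ vanishes at their finite endpoints.

The translate $x(\cdot+h)$ is a maximiser from $x(h)$ for the discount rate $r(\cdot+h)$, as otherwise the tail of $x$ could be improved. Apply Lemma 3 on $I_j$ to $x$ and its translate, with the upper of the two in the role of $y$. As $\rho$ does not vanish identically on $I_j$, we obtain a point $\sigma_j\in I_j$ such that
$$\rho(\sigma_j)\,\big(x(t_{j+1})-x(t_j)\big)<0,\qquad j=1,\dots,k. \tag{6}$$
Thus $\rho$ alternates in sign at $\sigma_1<\dots<\sigma_k$, and it has at least $k-1$ zeros. We conclude that $k\le n$, and so $N(x)\le n+1$.

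If $r$ is decreasing, then $\rho<0$, and (6) with $k=1$ shows that a rise of $x$ cannot be followed by a fall. That is, $x$ is U-shaped. In the same way, $x$ is hump-shaped if $r$ is increasing. This proves (ii).

We turn to (i). For $N(r)=0$ it follows from the theorem of Jaakkola and Wagener, and for $N(r)=\infty$ from Lemma 1. Otherwise, choose a bounded positive continuous function $\psi$ that is strictly monotone on each lap of $r$, in the same direction as $r$. Set
$$r_k=r+\psi/k,\qquad L^{(k)}(\xi,v)=L(\xi,v)+\arctan(\xi)/k.$$
The rate $r_k$ has the same laps as $r$ and is not constant on any interval.

The function $L^{(k)}$ has the same trajectories as $L$, and it satisfies Assumption 2 strictly. To see this, take $y$ as in that assumption, and switch from $y$ to $x$ when they first meet, if they do. Before the meeting we have $y>x$, so the added term is strictly larger along $y$.

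The perturbed objectives converge uniformly to $J$, because payoffs are uniformly bounded and the discount functions converge in $L^1$ by dominated convergence. By (ii), their maximisers have the required properties. Lemma 1 then provides a maximiser of $J$ with these properties.

To prove (iii), take $0<s_0<\dots<s_n$ between which the increments of $r$ are non-zero and alternate in sign. Let $X\subset(0,\infty)$ be a compact interval having all points $\xi_j=1/r(s_j)$ in its interior. Choose for $x_0$ an endpoint of $X$ such that the $n+1$ successive differences of $x_0,\xi_0,\dots,\xi_n$ alternate in sign. In (2), take $U(\xi)=\log\xi$ and $G(\xi)=\xi$, so that
$$L_k(\xi,v)=\log\xi-v-v^2/k^2.$$
For $k\ge2$, this is strictly increasing in $\xi$ and decreasing in $v\in[-k,k]$. Descending at speed $k$ until the given trajectory is met shows that Assumption 2 holds strictly. The function $\log\xi-r(s_j)\xi$ is maximal only at $\xi_j$. By the tracking lemma, all maximisers have $N(x)\ge n+1$ if $k$ is large. □

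## 5 If adjustment is costly, the annuity value governs monotonicity

*Proof of Theorem 3.* If Assumption 3 holds strictly, let $x$ be any maximiser. If not, let $x$ minimise
$$Q(x)=\int_0^\infty\dot x(t)^2D(t)\,\mathrm dt$$
among all maximisers. This is possible because the maximisers form a compact set and $Q$ is lower semi-continuous.

The proof rests on the *average future payoff*
$$W(t)=\frac1{E(t)}\int_t^\infty\ell_x(s)D(s)\,\mathrm ds.$$
This function is locally Lipschitz and satisfies $|W|\le C$. Differentiation gives
$$m(t)\dot W(t)=W(t)-\ell_x(t)\quad\text{a.e.} \tag{7}$$
Since it is possible to rest forever from any time $t$ onwards,
$$W(t)\ge\pi(x(t))\ \text{ for all }t,\qquad \pi(x(t))\ge\ell_x(t)\ \text{ a.e.} \tag{8}$$
Hence $W$ is increasing, whatever the discount function.

**Lemma 4.** *(a) Suppose that $\pi(x(t))\le\pi(x(a))$ on $[a,b)$, and that either $b=\infty$ or $x(b)=x(a)$. Then $x$ is constant on $[a,b)$.*

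*(b) If $W$ is constant on $[a,b]$, then so is $x$.*

*Proof.* (a) Resting at $x(a)$ during $[a,b)$ does not lower the payoff stream. If $x$ is not constant there, this change strictly lowers $Q$, and in the strict case it strictly raises $J$. Either way the choice of $x$ is contradicted.

(b) By (7) and (8), we have $W(t)=\pi(x(t))=\ell_x(t)$ for almost all $t\in[a,b]$. In the strict case, this gives $\dot x=0$ almost everywhere on $[a,b]$. In the other case, resting forever from such a time $t$ gives another maximiser, so minimality of $Q$ forces $x$ to be constant on $[t,\infty)$. Now let $t$ decrease to $a$. □

**Lemma 5.** *If $x(t)$ lies between $x(a)$ and $x(b)$ for all $t\in[a,b]$, then $x$ is monotone on $[a,b]$.*

*Proof.* By symmetry we may take $x(a)\le x(b)$. Suppose that $x$ is not increasing on $[a,b]$. Choose $t_2<t_3$ in this interval to maximise the drop $x(t_2)-x(t_3)$, and write $q=x(t_2)$ and $p=x(t_3)$. Then $p<q$, and maximality implies that $x\le q$ on $[a,t_3]$ and $x\ge p$ on $[t_2,b]$.

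Let $t_1$ be the last time in $[a,t_2]$ at which $x=p$, and $t_4$ the first time in $[t_3,b]$ at which $x=q$. These exist because $x(a)\le p$ and $x(b)\ge q$. Each of the intervals $[t_1,t_2]$, $[t_3,t_4]$ and $[t_1,t_4]$ is mapped by $x$ onto $[p,q]$.

Being upper semi-continuous, $\pi$ takes its maximum over $[p,q]$ at some point $\xi$. The trajectory visits $\xi$ both in $[t_1,t_2]$ and in $[t_3,t_4]$. By Lemma 4(a), it is constant between these visits. This contradicts $x(t_2)>x(t_3)$. □

To prove (i), let $(a,b)$ be an excursion. The functions $x^-$ and $x^+$ are constant on it, with values $p<q$, and $x([0,a])=[p,q]$. The point $x(a)$ is an endpoint of this interval, say $q$.

If $b=\infty$, apply Lemma 4(a) from a time $s\le a$ at which $x(s)$ maximises $\pi$ over $[p,q]$. Then $x$ is constant on $[a,\infty)$, which is impossible as $x<q$ on $(a,b)$. So $b$ is finite, and $x(b)$ equals $p$ or $q$.

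If $x(b)=q$, take $s<a$ with $x(s)=p$. By Lemma 5, $x$ is increasing on $[s,b]$, which again contradicts $x<q$ on $(a,b)$. Hence $x(b)=p$, and Lemma 5 shows that $x$ is monotone on $[a,b]$. Thus $x$ is widening.

For (ii) we remove a cycle, as in Hartl's argument, and use $W$ to control the effect of the time shift. Suppose that $x(a)=x(b)$ with $h=b-a>0$. As $m$ is decreasing and $\dot W\ge0$, equation (7) gives, almost everywhere,
$$\begin{aligned}
-\frac{\mathrm d}{\mathrm dt}\big(E(t)W(t+h)\big)&=D(t)\big(W(t+h)-m(t)\dot W(t+h)\big)\\
&\le D(t)\big(W(t+h)-m(t+h)\dot W(t+h)\big)=D(t)\ell_x(t+h).
\end{aligned}$$
Integrating over $[a,\infty)$ yields the first inequality in
$$E(a)W(b)\le\int_a^\infty\ell_x(t+h)D(t)\,\mathrm dt\le E(a)W(a).$$
The second holds because removing the cycle cannot improve on $x$. Since $W$ is increasing, it is constant on $[a,b]$, and by Lemma 4(b) so is $x$. A continuous function that is constant between any two times at which it takes the same value is monotone. This proves (ii).

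For (iii), let $m\le M$. By (7), the non-negative function $W-\ell_x$ satisfies
$$\int_0^\infty(W-\ell_x)\,\mathrm dt\le M\int_0^\infty\dot W\,\mathrm dt\le2MC. \tag{9}$$
Suppose that $x$ has an excursion $(a,b)$, crossing $[p,q]=x([0,a])$. By Lemma 4(b), the number $\Delta=W(b)-W(a)$ is positive. By (8) and the monotonicity of $W$, we have $\pi\le W(a)$ on $[p,q]$. It follows that $W(t)-\ell_x(t)\ge\Delta$ for almost all $t\ge b$ with $x(t)\in[p,q]$.

Inequality (9) now shows that $x$ spends only a finite time in $[p,q]$. By (i), every later excursion spends at least the time $(q-p)/C$ there. So there are only finitely many later excursions, and each of them is bounded.

Whether or not $x$ has excursions, there is therefore $T$ such that $x(t)\in\{x^-(t),x^+(t)\}$ for all $t\ge T$. Unless $x$ is constant, we may assume that $x^-(T)<x^+(T)$. By continuity, $x$ then coincides on all of $[T,\infty)$ with one of the monotone functions $x^-$ and $x^+$. □

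## 6 The conditions on the annuity value are necessary

*Proof of Theorem 4.* For (i), we construct a project that is better undertaken late than early, together with a small reward for moving in the opposite direction while waiting.

Take $T_1<T_2$ with $m(T_1)<m(T_2)$, and a number $\kappa$ strictly between these values. For $\theta>0$, set
$$\Phi(s)=E(s+\theta)-\frac\kappa\theta\int_s^{s+\theta}D(t)\,\mathrm dt.$$
As $\theta\to0$, this tends to $D(s)(m(s)-\kappa)$. Fix $\theta$ so small that $\Phi(T_1)<0<\Phi(T_2)$. Since $\Phi$ is continuous and vanishes at infinity, it takes a positive maximum $\Phi^*$ over $[T_1,\infty)$ at some $s^*>T_1$.

Let $X=[-1,T_1+\theta]$ and $x_0=0$. Consider first $L(\xi,v)=\pi(\xi)$ for $|v|\le1$, with the upper semi-continuous function
$$\pi(\xi)=\begin{cases}
|\xi|\,\Phi^*/E(0)&\text{if }-1\le\xi\le0,\\
0&\text{if }0\le\xi\le T_1,\\
-\kappa/\theta&\text{if }T_1<\xi<T_1+\theta,\\
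1&\text{if }\xi=T_1+\theta.
\end{cases}$$

No monotone trajectory has a value above $\Phi^*$. This is clear for a decreasing trajectory, and for an increasing one that never reaches $T_1+\theta$. If an increasing trajectory first reaches that point at time $s+\theta$, the speed limit implies that $s\ge T_1$ and that the payoff equals $-\kappa/\theta$ throughout $(s,s+\theta)$. Earlier payoffs are non-positive, so the value is at most $\Phi(s)\le\Phi^*$.

Now take a trajectory that spends the time $[0,s^*-T_1]$ on a non-constant cycle in $[-1,0]$, then moves at unit speed to $T_1+\theta$, and rests there. Its value is $\Phi^*$ plus the positive value of the cycle. Hence no maximiser of the objective $J$ is monotone.

It remains to smooth the problem. As $\pi$ is bounded and upper semi-continuous on a compact interval, it is the pointwise limit of a decreasing sequence of smooth functions $\pi_k$. Let $J_k$ be the corresponding objectives; they are continuous. Suppose that each $J_k$ has a monotone maximiser $x_k$, and pass to a subsequence converging to a monotone trajectory $x$. For each $j$,
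$$J_j(x)=\lim_kJ_j(x_k)\ge\limsup_kJ_k(x_k)\ge\max J.$$
Letting $j\to\infty$ gives $J(x)\ge\max J$, a contradiction. So some $J_k$ has no monotone maximiser. By Lemma 1, neither has the problem with $L=\pi_k(\xi)-\varepsilon v^2$, if $\varepsilon>0$ is sufficiently small.

For (ii), we place ever better resting points on alternating sides of the initial state. Let $X=\mathbb R$, $x_0=0$ and $\varepsilon=1$. Take a smooth function $0\le\varphi\le1$ that vanishes outside $(-1,1)$ and has $\varphi(0)=1$, and set $c_j=1-2^{-j}$ for $j\ge0$. Starting with $\xi_1=2$, we inductively choose points $\xi_j$ of alternating sign with $|\xi_{j+1}|\ge|\xi_j|+2$.

Given $\xi_1,\dots,\xi_n$, let $J_n$ be the objective associated with
$$\pi_n(\xi)=\sum_{j=1}^nc_j\varphi(\xi-\xi_j),$$
and let $\mathcal A_n$ be the set of trajectories from $0$ that never enter $(\xi_n-1,\xi_n+1)$. This set is compact and non-empty.

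**Lemma 6.** *The set $\mathcal A_n$ contains no maximiser of $J_n$.*

*Proof.* Suppose that $x\in\mathcal A_n$ is a maximiser, and put $B=|\xi_n|+1$. Then $|x|\le B$, since otherwise truncating $x$ at $\pm B$ would leave $\pi_n(x)$ unchanged and strictly reduce the adjustment costs. As $x\in\mathcal A_n$, we have $\ell_x\le c_{n-1}$, so the contribution of $[t,\infty)$ to $J_n(x)$ is at most $c_{n-1}E(t)$.

From time $t$, move instead at unit speed to $\xi_n$, and rest there. The journey takes at most the time $2B$, during which the payoff is at least $-1\ge c_n-2$. As $D$ is decreasing, the gain over $x$ is at least
$$(c_n-c_{n-1})E(t)-4BD(t)=D(t)\big(2^{-n}m(t)-4B\big).$$
Since $m$ is unbounded, this is positive for some $t$, contradicting the optimality of $x$. □

By Lemmas 1 and 6, the gap $\gamma_n=\max J_n-\max_{\mathcal A_n}J_n$ is positive. Choose $\xi_{n+1}$ so far out that, in addition to the earlier requirements, $E(|\xi_{n+1}|-1)<\gamma_n$.

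The limit $\pi=\lim\pi_n$ is smooth and takes values in $[0,1]$. Let $J$ be its objective. Every trajectory from $0$ satisfies $|x(t)|\le t$, and $\pi(\xi)=\pi_n(\xi)$ for $|\xi|\le|\xi_{n+1}|-1$. Therefore
$$0\le J(x)-J_n(x)\le E(|\xi_{n+1}|-1)<\gamma_n.$$
For $x\in\mathcal A_n$, this gives $J(x)<\max J_n\le\max J$. Hence every maximiser of $J$ enters each of the intervals $(\xi_n-1,\xi_n+1)$, and so it is unbounded both above and below. □
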